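# Multiobjective fractional symmetric duality without a common weight vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $k$ fractional objectives over closed convex sets, cones included, we formulate $k$ pairs of Mond–Weir type programs in which the primal and the dual choose sets of weights independently. Under pseudoinvexity and a compactness assumption, the two programs of each pair have the same weakly efficient values. For compact convex problems with convex-concave numerators and biaffine denominators, we then consider all duality rules that have no gap, attain their frontier at joint solutions, and satisfy three consistency axioms. The number of symmetric rules is zero for even $k$, one for $k=1,3$, and infinite for odd $k\ge5$. Apart from two one-sided rules, every rule is PSPACE-hard to evaluate. A self duality theorem is included.

AMS Mathematics Subject Classification: 90C29, 90C32, 90C46, 49J35.

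Key words and phrases: Multiobjective programming, fractional programming, symmetric duality, vector minimax theorem, Poincaré duality.

## 1. Introduction

Symmetric duality asks for two programs of the same form, each the dual of the other, with the same optimal value. Dantzig et al. [6] constructed such a pair from a convex-concave kernel. Bazaraa and Goode [3] admitted cone constraints, Mond and Weir [21] weakened convexity to pseudoconvexity, and Chandra et al. [5] treated a ratio. Multiobjective pairs were given by Weir and Mond [29] and Suneja et al. [24], and fractional ones by Weir [28] and Yang et al. [30]. Ahmad and Sharma [2] combined several ratios, arbitrary cones and pseudoinvexity, and added a self duality theorem.

In [2], as elsewhere in this line of work, weak duality compares two points only when they carry the same weight vector $\lambda$. Strong duality then freezes $\lambda$ in the dual, and needs a definite Hessian and independent gradients. Such theorems do not identify the frontier of one program with that of the other. Simply releasing the weights leads to the vector minimax problems of Nieuwenhuis [22] and Tanaka [25], whose minimax and maximin sets differ in general [13]. Whole frontiers are matched in Jahn's vector duality [17] and in Blackwell's approachability theorem [4], but there the two sides have different forms.

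In this paper, we ask whether whole frontiers can be matched symmetrically. We let each program choose a *set* of weights, large enough that the two sets must meet. With three objectives, each chooses a connected set touching all three sides of the triangle of weights. The results are as follows.

* Under pseudoinvexity and a compactness assumption, this gives $k$ dual pairs with equal frontiers (Theorem 2). No second derivative, independence condition or constraint qualification is used.
* On compact convex problems, we study all rules satisfying the five axioms of Definition 3. For $k\le3$ our pairs give the only ones. There is no symmetric rule for even $k$, exactly one for $k=1,3$, and there are infinitely many for odd $k\ge5$ (Theorem 4).
* Every such rule, other than Blackwell's and its transpose, is PSPACE-hard to evaluate (Theorem 5).

Our programs allow zero weights, and they replace the $k$ Dinkelbach equations of [2] by one weighted inequality.

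The topological tools are known. The numbers $c_j$ below are Lusternik–Schnirelmann minimax values; see Fadell and Rabinowitz [8], Viterbo [26] for their duality, Lazer and Solimini [18] for index estimates, and Wei [27] for their dependence on coefficients. The case $k=3$ is the no-draw property of the game of Y, a relative of Hex [11] and of Aarnes's quasi-measures [1]. A uniqueness theorem of a similar kind for spectral invariants on surfaces is in [16]. The parity obstruction is the argument of May's theorem [19]. What is new, to our knowledge, is the dual programs, the classification and the hardness theorem.

## 2. Notations and preliminaries

Let $K=\{1,\dots,k\}$ and $e=(1,\dots,1)$. We write $r<s$ if $r_i<s_i$ for all $i$. The simplex $\Delta=\{\lambda\in R^k_+:\lambda\cdot e=1\}$ has vertices $e_i$ and faces $\Delta_I=\operatorname{conv}\{e_i:i\in I\}$. Open subsets of $\Delta$ are relatively open.

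A *problem* $\Pi=(X,Y,f,g)$ consists of nonempty closed convex sets $X\subset R^n$, $Y\subset R^m$ and $C^1$ maps $f,g:X\times Y\to R^k$ with $g>0$. The ratios $F_i=f_i/g_i$ are minimized in $x$ and maximized in $y$. The *transpose* $\Pi^T$ exchanges $X$ and $Y$ and has data $f^T(y,x)=-f(x,y)$, $g^T(y,x)=g(x,y)$. Following Dinkelbach [7], put
$$\varphi^r_i=f_i-r_ig_i,\qquad L_{\lambda,r}=\lambda\cdot\varphi^r .$$
The normal cone is $N_X(x)=\{z:z\cdot(x'-x)\le0\text{ for all }x'\in X\}$. If $X$ is a cone with polar $X^*$, then $z\in N_X(x)$ means $z\in X^*$ and $z\cdot x\ge0$.

**Definition 1.** A pair $(x,y)\in X\times Y$ is *stationary* for $(\lambda,r)$ if
$$-\nabla_xL_{\lambda,r}(x,y)\in N_X(x),\qquad \nabla_yL_{\lambda,r}(x,y)\in N_Y(y).$$
If also $\lambda\in\Delta$ and $F_i(x,y)=r_i$ whenever $\lambda_i>0$, then $(x,y,\lambda,r)$ is a *joint solution* and $r$ is a *joint value*.

For cones and $\lambda>0$, joint solutions are exactly the points feasible for both parametric programs of [2].

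Let $\mathbb P$ be the complex projective space of lines in $\mathbb C^k$, and define $\mu:\mathbb P\to\Delta$ by $\mu_i(w)=|w_i|^2/|w|^2$. Fix a coefficient field $\mathbb F$. We use three standard facts [14]. The group $H_{2j-2}(\mathbb P)\cong\mathbb F$ is generated by the projectivization $\mathbb P(E)$ of any $j$-dimensional subspace $E$. Generators of complementary dimensions have intersection number one. The cohomology ring is $\mathbb F[a]/(a^k)$, with $a$ of degree two.

**Definition 2.** Let $j\in K$. An open set $W\subset\mathbb P$ is *$j$-essential* if $H_{2j-2}(W)\to H_{2j-2}(\mathbb P)$ is nonzero, equivalently if $a^{j-1}$ does not vanish on $W$. An open set $O\subset\Delta$ is $j$-essential if $\mu^{-1}(O)$ is. A compact subset of $\Delta$ is $j$-essential if all its open neighbourhoods are. For a continuous function $h$ on $\Delta$ or $\mathbb P$, put
$$c_j(h)=\inf\{t:\{h<t\}\text{ is }j\text{-essential}\}.$$

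Clearly $c_j$ is monotone and $c_j(h+t)=c_j(h)+t$. Hence it is continuous in the uniform norm. Also, $\{h\le0\}\subset\Delta$ is $j$-essential if and only if $c_j(h)\le0$. Throughout, we write
$$j'=k+1-j .$$

**Lemma 1.** *A $j$-essential and a $j'$-essential compact set always meet. Moreover, $c_{j'}(-h)=-c_j(h)$.*

*Proof.* Disjoint open sets cannot contain cycles with nonzero intersection number. This proves the first claim, and shows that $c_j(h)\ge-c_{j'}(-h)$. Suppose $-c_{j'}(-h)<s<t<c_j(h)$. The preimages of $\{h<t\}$ and $\{h>s\}$ cover $\mathbb P$, and $a^{j-1}$ and $a^{k-j}$ vanish on them, respectively. The cup product $a^{k-1}$ then vanishes on $\mathbb P$, a contradiction. □

**Lemma 2.** *Let $\Lambda\subset\Delta$ be compact and convex, and suppose it meets every face with $j'$ vertices. Then $\Lambda$ is $j$-essential. So is $\theta(\Lambda)$, for every homeomorphism $\theta$ of $\Delta$ preserving each face.*

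*Proof.* Choose $\lambda^I\in\Lambda\cap\Delta_I$ for $|I|=j'$. Let $E$ consist of the vectors $(p(1),\dots,p(k))$, where $p$ is a complex polynomial of degree less than $j$. For $w\in\mathbb P(E)$, the vector $\lambda=\mu(w)$ has at least $j'$ positive coordinates. We may therefore set
$$\sigma(\lambda)=\theta\left(\frac{\sum_I\big(\prod_{i\in I}\lambda_i\big)\lambda^I}{\sum_I\prod_{i\in I}\lambda_i}\right)\in\theta(\Lambda).$$
Here $\sigma_i(\lambda)=0$ whenever $\lambda_i=0$. Thus
$$w\mapsto\left(\frac{w_i}{|w_i|}\sqrt{(1-t)\lambda_i+t\sigma_i(\lambda)}\right)_{i\in K},\qquad 0\le t\le1,$$
with entry zero where $w_i=0$, is a continuous homotopy. It carries $\mathbb P(E)$ into $\mu^{-1}(\theta(\Lambda))$. □

Fix $\rho_j>0$ with $j'\rho_j^2>1>(j'-1)\rho_j^2$, and put $R_j=\{\lambda\in\Delta:|\lambda|\le\rho_j\}$. Lemma 2 applies to $R_j$. An *isotopy* is a smooth family of diffeomorphisms $\theta_t$ of $\Delta$, $0\le t\le1$, with $\theta_0$ the identity. It preserves each face.

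**Lemma 3.** *If $j\in\{1,k\}$ or $k=3$, every $j$-essential open set $O$ contains $\theta_1(R_j)$ for some isotopy. For $k=3$, a compact set is $2$-essential if and only if it contains a connected set meeting all three sides.*

*Proof.* If $j=k$, then $O=\Delta$ by Lemma 1, since every point is $1$-essential. If $j=1<k$, then $R_1$ is a ball in the interior of $\Delta$, and a flow shrinks it into any nonempty open set.

Let $k=3$ and $j=2$. The preimage of a component of $O$ that misses the side $\lambda_i=0$ lies in the contractible chart $w_i\ne0$. Hence some component meets all three sides. It contains an embedded tripod with one foot in the relative interior of each side. A thin neighbourhood of the tripod is bounded by three disjoint smooth arcs, transverse to the sides, each cutting off one vertex. The set $R_2$ has the same description. An isotopy carries one system of arcs to the other: slide the end points along the sides, then use that simple arcs in a disc with the same ends are ambient isotopic [10, Chapter 1].

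This construction applies to every neighbourhood of a connected set meeting all three sides. By Lemma 2, these neighbourhoods are $2$-essential. Conversely, each $1/n$-neighbourhood of a $2$-essential compact set has a component meeting all three sides. A Hausdorff limit of their closures is the required connected subset. □

For $h\in C^1(\Delta)$, define $z_h:\Delta\to R^k$ by
$$z_h(\lambda)_i=h(\lambda)+\nabla h(\lambda)\cdot(e_i-\lambda).$$

**Lemma 4.** *Let $h\in C^1(\Delta)$ and $c=c_j(h)$. There is $\lambda\in\Delta$ such that $z=z_h(\lambda)$ satisfies $z_i=c$ whenever $\lambda_i>0$, and the $j$-th smallest coordinate of $z$ is $c$.*

*Proof.* The conclusion passes to $C^1$ limits, so we may take $h$ smooth. Approximate $H=h\circ\mu$ in $C^2$ by Morse functions $H_n$. By the definition of $c_j$, the sublevel sets of $H_n$ just above and just below $c_j(H_n)$ have nonzero relative homology in degree $2j-2$. So $H_n$ has a critical point of index $2j-2$ at that level [20]. In the limit we obtain a critical point $w$ of $H$ at level $c$. Its Hessian has at most $2(j-1)$ negative and at most $2(k-j)$ positive eigenvalues.

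Normalize $|w|=1$, and let $\lambda=\mu(w)$ have support $I$. Varying the moduli of $w_i$, $i\in I$, gives $z_i=c$ on $I$. For $v\in\mathbb C^k$ supported outside $I$,
$$H(w+v)=c+\sum_{i\notin I}(z_i-c)|v_i|^2+O(|v|^4).$$
Thus at most $j-1$ coordinates of $z$ lie below $c$, and at most $k-j$ lie above it. □

## 3. Symmetric duality

Fix an open set $\Omega\subset R^k$ of admissible values, for example $R^k$ or the positive orthant. For each $j\in K$ consider the following pair.

**(FP$_j$)** Minimize $r\in\Omega$, subject to: $\Lambda\subset\Delta$ is compact and $j$-essential, and for each $\lambda\in\Lambda$ a pair $(x_\lambda,y_\lambda)\in X\times Y$ satisfies
$$L_{\lambda,r}(x_\lambda,y_\lambda)\le0,\qquad \nabla_yL_{\lambda,r}(x_\lambda,y_\lambda)\in N_Y(y_\lambda).\tag{1}$$

**(FD$_j$)** Maximize $s\in\Omega$, subject to: $\Lambda'\subset\Delta$ is compact and $j'$-essential, and for each $\lambda\in\Lambda'$ a pair $(u_\lambda,v_\lambda)\in X\times Y$ satisfies
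$$L_{\lambda,s}(u_\lambda,v_\lambda)\ge0,\qquad -\nabla_xL_{\lambda,s}(u_\lambda,v_\lambda)\in N_X(u_\lambda).\tag{2}$$

The sets $\Lambda,\Lambda'$ are variables, and the programs share no variable. Let $P_j$ and $D_j$ be their sets of feasible values. A value $r\in P_j$ is *weakly efficient* if no $r'\in P_j$ has $r'<r$, and dually for $D_j$.

**Remark 1.** The substitution $r=-s$ turns (FD$_j$) for $\Pi$ into (FP$_{j'}$) for $\Pi^T$. For odd $k$ and $j=(k+1)/2$, the two programs therefore have the same form. For cones, the gradient conditions in (1) and (2) are those of [2].

We use two assumptions, for $\lambda\in\Delta$ and $r\in\Omega$.

**(H1)** If $-\nabla_xL_{\lambda,r}(x,y)\in N_X(x)$, then $x$ minimizes $L_{\lambda,r}(\cdot,y)$ on $X$. If $\nabla_yL_{\lambda,r}(x,y)\in N_Y(y)$, then $y$ maximizes $L_{\lambda,r}(x,\cdot)$ on $Y$.

**(H2)** Stationary pairs exist for every $(\lambda,r)$, and are uniformly bounded over each compact subset of $\Delta\times\Omega$.

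Assumption (H1) holds if $L_{\lambda,r}$ is pseudoinvex in $x$ and $-L_{\lambda,r}$ is pseudoinvex in $y$, with respect to maps satisfying $\eta(x,u)+u\in X$ and $\xi(v,y)+y\in Y$, as in [2]. Assumption (H2) holds for compact $X,Y$ by Brouwer's theorem. Both hold over arbitrary closed convex cones if each $f_i$ is strongly convex-concave and each $g_i$ is *biaffine*, that is, affine in each variable. In that case stationarity is a strongly monotone variational inequality.

**Theorem 1 (Weak duality).** *Under (H1), no $r\in P_j$ and $s\in D_j$ satisfy $r<s$.*

*Proof.* By Lemma 1 there is $\lambda\in\Lambda\cap\Lambda'$. By (1), (2) and (H1),
$$L_{\lambda,r}(x_\lambda,v_\lambda)\le0\le L_{\lambda,s}(x_\lambda,v_\lambda).$$
Hence $\sum_i\lambda_i(r_i-s_i)g_i(x_\lambda,v_\lambda)\ge0$. □

**Theorem 2 (Strong and converse duality).** *Under (H1) and (H2), the sets $P_j$ and $D_j$ are closed in $\Omega$ and cover it. The programs (FP$_j$) and (FD$_j$) have the same set of weakly efficient values, namely $\Gamma_j=P_j\cap D_j$. If $\Omega=R^k$ and $\inf g_i>0$ for all $i$, every line parallel to $e$ meets $\Gamma_j$ exactly once.*

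*Proof.* By (H1), stationary pairs are saddle points of $L_{\lambda,r}$. Let $V(\lambda,r)$ be the saddle value. If $L,L'$ correspond to two parameter values, with saddle points $(x,y),(x',y')$ and values $V,V'$, then
$$(L'-L)(x',y)\le V'-V\le(L'-L)(x,y').\tag{3}$$
By (3) and (H2), $V$ is continuous, and $r<r'$ implies $V(\lambda,r')<V(\lambda,r)$. Since $\Delta$ is compact, $\gamma(r)=c_j(V(\cdot,r))$ has the same two properties.

If $V(\lambda,r)\le0$, a saddle point solves (1). Conversely, (1) and (H1) give $L_{\lambda,r}(x_\lambda,\cdot)\le0$, so $V(\lambda,r)\le0$. Thus $r\in P_j$ exactly when $\{V(\cdot,r)\le0\}$ is $j$-essential. Arguing likewise for (2) and using Lemma 1, we get
$$P_j=\{\gamma\le0\},\qquad D_j=\{\gamma\ge0\}.\tag{4}$$
If $\gamma(r)<0$, then $r-\varepsilon e\in P_j$ for small $\varepsilon>0$. If $\gamma(r)=0$, every $r'<r$ in $\Omega$ has $\gamma(r')>0$. So the weakly efficient values of (FP$_j$) are the zeros of $\gamma$, and the same holds for (FD$_j$).

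Finally, if all $g_i\ge\delta>0$, then (3) gives $\gamma(r+te)\le\gamma(r)-\delta t$ for $t\ge0$. This proves the last claim. □

**Theorem 3 (Attainment).** *Assume (H1) and (H2), and let $r\in\Gamma_j$. Suppose that either*

*(i) the stationary pair for $(\lambda,r)$ is unique for each $\lambda$; or*

*(ii) each $\varphi_i^r$ is convex-concave.*

*Then there is a joint solution $(x,y,\lambda,r)$ at which the $j$-th smallest coordinate of $F(x,y)-r$ is zero.*

*Proof.* (i) The saddle point $(x(\lambda),y(\lambda))$ is bounded and has closed graph, so it is continuous. By (3), $V=V(\cdot,r)$ is $C^1$ and
$$z_V(\lambda)=\varphi^r(x(\lambda),y(\lambda)).\tag{5}$$
Since $c_j(V)=0$, Lemma 4 gives the claim.

(ii) Let all stationary pairs for this $r$ satisfy $|x|,|y|\le T$. Intersect $X$ and $Y$ with the balls of radius $T+1$. For each $\lambda$, the saddle set of the truncated problem is convex and contains the original one. Its points with $|x|,|y|<T+1$ are stationary for the original problem, and so satisfy $|x|,|y|\le T$. By convexity, the two saddle sets coincide.

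Now add $\varepsilon(|x|^2-|y|^2)$ to each $\varphi^r_i$ on the truncated sets. Saddle points become unique, and the value functions $V_\varepsilon$ converge uniformly to $V$. Apply Lemma 4 and (5) at the level $c_j(V_\varepsilon)\to0$, and pass to a convergent subsequence. □

**Example.** Assume (H1). Let the first $j-1$ pairs $(f_i,g_i)$ depend only on $x$ and the last $k-j$ only on $y$, while the $j$-th depends on both. Then every joint solution $(x,y,\bar\lambda,r)$ with $\bar\lambda>0$ and $r\in\Omega$ has $r\in P_j\cap D_j$. Indeed, $(x,y)$ solves (1) whenever $(\lambda_j,\dots,\lambda_k)$ is a multiple of $(\bar\lambda_j,\dots,\bar\lambda_k)$. It solves (2) whenever $(\lambda_1,\dots,\lambda_j)$ is a multiple of $(\bar\lambda_1,\dots,\bar\lambda_j)$. Lemma 2 applies to both sets of weights.

## 4. Classification of duality rules

Call a problem *convex* if $X,Y$ are compact, each $f_i$ is convex-concave, and each $g_i$ is biaffine. Section 3 then applies with $\Omega=R^k$. A problem is *constant* if $X$ and $Y$ are single points. Let $\Pi_{x,y}$ be the restriction of $\Pi$ to $\{x\}\times\{y\}$.

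**Definition 3.** A *duality rule* assigns to each convex problem $\Pi$ with $k$ objectives nonempty closed sets $P(\Pi),D(\Pi)\subset R^k$, subject to five axioms.

* **(R1) No gap.** $P\cup D=R^k$, and no $r\in P$ and $s\in D$ satisfy $r<s$.
* **(R2) Attainment.** Every point of $P\cap D$ is a joint value.
* **(R3) Monotonicity.** If $\Pi,\Pi'$ have the same $X,Y$ and $f_i'-r_i'g_i'\le f_i-r_ig_i$ for all $i$, then $r\in P(\Pi)$ implies $r'\in P(\Pi')$. Variables on which the data do not depend may be added or deleted.
* **(R4) Sure thing.** If some $x$ satisfies $r\in P(\Pi_{x,y})$ for all $y$, then $r\in P(\Pi)$. If some $y$ satisfies $s\in D(\Pi_{x,y})$ for all $x$, then $s\in D(\Pi)$.
* **(R5) Anonymity.** Permuting the objectives permutes the coordinates of $P$ and $D$.

The rule is *symmetric* if $P(\Pi^T)=-D(\Pi)$ for all $\Pi$.

Axiom (R2) is the conclusion of the strong duality theorem of [2], with the weights left free in $\Delta$. The axioms do not prescribe the form of any program. By (R1), $P+R^k_+=P$, $D-R^k_+=D$, and each set is the complement of the interior of the other.

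**Theorem 4 (Classification).** *Each $(P_j,D_j)$ is a duality rule. Moreover:*

*(i) Every duality rule has a threshold $j\in K$ such that, for constant problems, $r\in P$ exactly when $F_i\le r_i$ for at least $j$ indices.*

*(ii) If $j\in\{1,k\}$ or $k\le3$, the only rule with threshold $j$ is $(P_j,D_j)$.*

*(iii) There is no symmetric rule for even $k$, exactly one for $k=1$ and $k=3$, and there are infinitely many for each odd $k\ge5$.*

The main step is a deformation lemma. A *kernel* $\varphi$ is a convex problem with $f=\varphi$ and $g=e$. Let $V_\varphi(\lambda)$ be the saddle value of $\lambda\cdot\varphi$. Call $\varphi$ *regular* if $0$ is not a joint value.

Let $\psi^j(y)=y-\rho_je$, where $Y$ is the unit ball of $R^k$ and $X$ is a point. The choice of $\rho_j$ ensures that $\psi^j(y)$ always has at least $j$ negative coordinates. The saddle point is $y=\lambda/|\lambda|$, and the value is $|\lambda|-\rho_j$. The kernel $\psi^j$ is regular, because a joint solution at $0$ with support $I$ would give $|I|\rho_j^2=1$.

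**Lemma 5.** *Let $j\in\{1,k\}$ or $k=3$. Let $\mathcal A$ be a class of kernels such that:*

*(a) $\varphi'\le\varphi\in\mathcal A$ implies $\varphi'\in\mathcal A$, and unused variables do not affect membership;*

*(b) membership is constant along every path of regular kernels that is continuous in the uniform norm;*

*(c) $\psi^j\in\mathcal A$.*

*Then $\mathcal A$ contains every kernel with $c_j(V_\varphi)<0$.*

*Proof.* Call a continuous map $z:\Delta\to R^k$ *good* if $\max_i|\lambda_iz_i(\lambda)|>0$ for all $\lambda$. This is an open condition in the uniform norm. By (5), a kernel with unique saddle points is regular exactly when $z_{V_\varphi}$ is good. Also, $z_h$ is good exactly when $0$ is a regular value of $h$ on the relative interior of every face, vertices included. This property survives isotopies and multiplication by positive smooth functions.

*Step 1: kernels with nearly prescribed values.* For smooth $h$ on $R^k$, and $p,q$ in the ball $B$ of radius $2$, put
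$$G[h]_i(p,q)=h(q)+M|p-e_i|^2-M|q-e_i|^2 .$$
For large $M$ this is a kernel, and
$$\lambda\cdot G[h]=h(q)+M|p-\lambda|^2-M|q-\lambda|^2 .$$
The saddle point has $p=\lambda$ and $2M(q-\lambda)=\nabla h(q)$. There
$$G[h]_i=h(q)+\nabla h(q)\cdot\Big(e_i-\frac{q+\lambda}2\Big)=z_h(\lambda)_i+O(1/M),\tag{6}$$
uniformly in $\lambda$ and over bounded subsets of $C^2(B)$. For $h=0$ this vector is exactly zero.

*Step 2: replacing a kernel by $G[h]$.* Let $\varphi$ be regular, with unique saddle points and value $V$. Let $h$ be smooth and sufficiently close to $V$ in $C^1(\Delta)$. On $(X\times B)\times(Y\times B)$ follow the paths
$$\varphi+tG[0],\qquad\text{then}\qquad(1-t)\varphi+G[th],\qquad0\le t\le1 .$$
At every saddle point their vector values are $z_V(\lambda)$ and $(1-t)z_V(\lambda)+tz_h(\lambda)+O(1/M)$, respectively. For large $M$ these maps are good, so all the kernels are regular. By (a) and (b),
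$$\varphi\in\mathcal A\iff G[h]\in\mathcal A\qquad\text{for all large }M.\tag{7}$$

*Step 3: reduction to regular kernels.* Suppose $c_j(V_\varphi)<0$. Put $\tilde\varphi_i=\varphi_i+\varepsilon(|x|^2-|y|^2)$. By strong monotonicity, the saddle point of $\lambda\cdot\tilde\varphi$ is unique and Lipschitz in $\lambda$. The $I$-coordinates of the joint values with support $I$ lie in a Lipschitz image of $\Delta_I$, which is a null set in $R^I$. Hence $\tilde\varphi+b$ is regular for almost every $b\in R^k$.

Choose $\varepsilon$ and $b$ small, with $\tilde\varphi+b$ regular, $\tilde\varphi+b\ge\varphi$, and $c_j$ still negative. By (a), we may replace $\varphi$ by this kernel. Then choose $h$ satisfying (7), with $c_j(h)<0$.

*Step 4: deformation to $\psi^j$.* By Lemma 3, $h<0$ on $\theta_1(R_j)$ for some isotopy. Put $\ell_t(\lambda)=|\theta_t^{-1}(\lambda)|-\rho_j$. At each point of $\Delta$, either $\ell_1>0$ or $h<0$. So locally some positive constant $\nu$ satisfies $\nu\ell_1>h$. A partition of unity gives a smooth positive function $\nu$ with $\nu\ell_1>h$ on $\Delta$. Set
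$$h_t=(1-t+t\nu)\ell_t,$$
and extend this family smoothly to $R^k$. Every $z_{h_t}$ is good, and $h_0=V_{\psi^j}$ on $\Delta$. After lowering $h$ outside a neighbourhood of $\Delta$, we also have $h\le h_1$ on $B$.

Take $M$ large. By (c) and (7), $G[h_0]\in\mathcal A$. By (6) and (b), $G[h_1]\in\mathcal A$. Since $G[h]\le G[h_1]$, we get $G[h]\in\mathcal A$. Now (7) gives $\varphi\in\mathcal A$. □

*Proof of Theorem 4.* For $(P_j,D_j)$, Theorems 1–3 give (R1) and (R2), and (4) gives (R3) and (R5). Faces with $j$ vertices are $j$-essential by Lemma 2. Together with Lemma 1, this shows that $P_j$ has threshold $j$ on constant problems.

For (R4), suppose that for every $y$ at least $j$ coordinates of $\varphi^r(x,y)$ are nonpositive. If $|I|=j'$, the concave functions $\varphi_i^r(x,\cdot)$, $i\in I$, are never all positive. By the theorem of the alternative [9], a convex combination of them is nonpositive on $Y$. Hence the compact convex set $\{\lambda:L_{\lambda,r}(x,\cdot)\le0\}$ is $j$-essential by Lemma 2. It lies in $\{V(\cdot,r)\le0\}$, so $r\in P_j$. The other half of (R4) follows by transposition.

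(i) For the constant kernel $0$, the joint values are the vectors with a zero coordinate. By (R1), (R2) and connectedness, each open orthant lies in exactly one of $P$ and $D$. The positive orthant lies in $P$ and the negative one in $D$. Since $P+R^k_+=P$, axiom (R5) shows that the orthants in $P$ are those with at least $j$ plus signs, for some $j\in K$. The set $P$ is the closure of their union. Axiom (R3) transfers this description to all constant problems.

(ii) Given a rule with threshold $j$, put
$$\mathcal A=\{\varphi:0\in P(\varphi)\},\qquad\mathcal B=\{\varphi:\varphi^T\notin\mathcal A\}.$$
Both classes satisfy (a), by (R3).

To check (b), let $\varphi$ be regular. Its joint values form a closed set, so some segment $\{te:|t|\le\delta\}$ contains none. By (R1) and (R2), this segment lies in $P(\varphi)$ or misses it. By (R3), either all kernels within $\delta$ of $\varphi$ belong to $\mathcal A$, or none does. This proves (b) for $\mathcal A$. It follows for $\mathcal B$, since transposition preserves regularity.

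By (R4), $\psi^j\in\mathcal A$ and $0\in D((\psi^{j'})^T)$. The latter kernel is regular, so (R2) gives $\psi^{j'}\in\mathcal B$.

Lemmas 5 and 1 now show that $\varphi\in\mathcal A$ if $c_j(V_\varphi)<0$, and $\varphi\notin\mathcal A$ if $c_j(V_\varphi)>0$. By (R3), $r\in P(\Pi)$ exactly when $\varphi^r\in\mathcal A$. Thus $\{\gamma<0\}\subset P(\Pi)\subset\{\gamma\le0\}$. Taking closures gives $P=P_j$, and so $D=D_j$.

(iii) On constant problems, symmetry forces $j=j'$. So $k=2j-1$ is odd. In that case $(P_j,D_j)$ is symmetric by Remark 1, and it is the only symmetric rule for $k\le3$ by (ii).

Let $k\ge5$ and $d=j-1\ge2$. We show that fields of distinct prime characteristics give distinct rules. The $d$-dimensional simplices
$$\Lambda_0=\{\lambda_j=\dots=\lambda_k\},\qquad\Lambda_1=\{\lambda_1=\dots=\lambda_j\}$$
cross only at the barycentre of $\Delta$. Choose affine coordinates $(u,v)\in R^d\times R^d$ in which they are $\{v=0\}$ and $\{u=0\}$, and the unit ball $B_0$ lies in the interior of $\Delta$. Over $B_0$, the map $\mu$ is a product projection with a torus as fibre.

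Fix a prime $p$ and a continuous semialgebraic map $\kappa:S^{d-1}\to S^{d-1}$ of degree $p$. For example, normalize $(\zeta,u')\mapsto(\zeta^p,u')$ on $\mathbb C\times R^{d-2}$. The set
$$Q=\{((1-t)u,t\kappa(u)):|u|=1,\ 0\le t\le1\}\subset B_0$$
is its mapping cylinder. It meets $\Lambda_0$ in the boundary $S$ of the disc $Z=\Lambda_0\cap B_0$. Put $\Lambda_*=\Lambda_0\cap\{|u|\ge1\}$ and $\Lambda=\Lambda_*\cup Q$.

In characteristic $p$, the sphere $S$ bounds a chain $Z'$ in $Q$. The projective subspace $\{w_j=\dots=w_k\}$ lies over $\Lambda_0$, and its part over $Z$ is $Z\times T$ for a subtorus $T$. Replace this part by $Z'\times T$. The new cycle is homologous to the old one, because $B_0$ is contractible. So $\Lambda$ is $j$-essential.

In characteristic $q\ne p$, we have $H_*(Q,S)=0$. By excision and the Künneth formula, every homology class of $\mu^{-1}(\Lambda)$ comes from $\mu^{-1}(\Lambda_*)$. That set misses the projective subspace $\{w_1=\dots=w_j\}$, so its classes of degree $2d$ vanish in $\mathbb P$. A compact semialgebraic set is a deformation retract of a neighbourhood. Hence some open neighbourhood $O$ of $\Lambda$ is not $j$-essential in characteristic $q$.

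Choose a smooth $h$ with $h\le-1$ on $\Lambda$ and $h\ge1$ on $\Delta\setminus O$. For large $M$, (6) gives $\Lambda\subset\{V_{G[h]}\le0\}\subset O$. So $0\in P_j(G[h])$ holds in characteristic $p$ and fails in characteristic $q$. □

**Remark 2.** By the minimax theorem, $r\in P_k$ exactly when for every $y$ some $x$ has $F(x,y)\le r$. This is Blackwell's condition [4] for an orthant, and $(P_1,D_1)$ is the transposed rule. If $Y$ is a point, then $P_k=F(X)+R^k_+$ is the usual upper image. By Theorem 4, no other rule has this property. In particular, for $k\ge2$ a symmetric rule cannot have it: symmetry forces the threshold to be a majority.

## 5. Complexity

For $1<j<k$, both programs of Section 3 use a continuum of weights. The next theorem shows that no simple reformulation should be expected. PSPACE-hardness of equilibrium selection by homotopy, in another setting, is due to Goldberg et al. [12].

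**Theorem 5 (Hardness).** *For every duality rule with threshold $1<j<k$, deciding whether $0\in P(\Pi)$ is PSPACE-hard. This holds even if $g=e$, $f$ is rational and affine, and $X,Y$ are polytopes given by rational inequalities. In particular, it holds for every symmetric rule with $k\ge3$.*

*Proof.* First let $k=3$, so that $P=P_2$ by Theorem 4.

*Step 1: circuits are value functions.* We use a known construction; compare [15]. Let $h:\Delta\to R$ be computed from rational affine functions by a circuit of sums, rational multiples and maxima. Minima and absolute values are then available too. Affine functions on $\Delta$ are restrictions of linear forms. Using
$$\max(p_1-q_1,p_2-q_2)=\max(p_1+q_2,p_2+q_1)-(q_1+q_2),$$
write $h=p-q$, where $p,q$ have circuits of proportional size using only linear forms, sums, positive multiples and maxima.

In the circuit for $p$, give the output weight one and pass nonnegative weights backwards. A sum passes its weight to both arguments. A multiplication by $c$ passes $c$ times its weight. A maximum divides its weight between its arguments in any way. The weight of any other gate is the total it receives. These linear conditions define a polytope $Y$.

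For $y\in Y$, let $A(y)\in R^k$ be the weighted sum of the coefficient vectors of the input forms. Substituting gate by gate gives $\lambda\cdot A(y)\le p(\lambda)$. Equality holds when each maximum passes all its weight to a largest argument. Construct $X$ and $A'(x)$ from $q$ in the same way. Then $\varphi=A(y)-A'(x)$ has $V_\varphi=h$.

*Step 2: encoding a formula.* Deciding $\forall a_1\exists b_1\cdots\forall a_n\exists b_n\,\Psi$, with $\Psi$ in conjunctive normal form, is PSPACE-complete [23]. For $(s_0,t_0)\in R^2$ put
$$s_l=4|s_{l-1}|-2,\qquad t_l=4|t_{l-1}|-2 .$$
Give the literals $a_l,\neg a_l,b_l,\neg b_l$ the values $s_{l-1},-s_{l-1},t_{l-1},-t_{l-1}$. Let $-H_n$ be the minimum, over the clauses, of the largest value of a literal in the clause. Define
$$H_{l-1}=\min\{1-|s_l|,\ \max(|t_l|-1,H_l)\}.$$
The set $\{|s_l|,|t_l|\le1\}$ consists of $4^l$ squares, one for each assignment of $a_1,b_1,\dots,a_l,b_l$. On each square, $(s_l,t_l)$ are affine coordinates. We claim that in each square:

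* if the remaining quantified formula is true, a path in $\{H_l<0,\ |t_l|<1\}$ joins the vertical sides;
* if it is false, a path in $\{H_l>0,\ |s_l|<1\}$ joins the horizontal sides.

For $l=n$, the function $H_n$ has the required sign on the whole square. A square of level $l-1$ contains four squares of level $l$, lying in two columns. Outside the columns, $|s_l|>1$ and $H_{l-1}<0$.

If the formula is true, each column has a true subsquare. The paths in these subsquares have $H_{l-1}<0$. They can be joined to each other and to the vertical sides outside the columns.

If it is false, some column has two false subsquares. In that open column, $H_{l-1}>0$ wherever $H_l>0$ or $|t_l|>1$. So their paths can be joined to each other and to the horizontal sides. This proves the claim.

Now put $s_0=4-12\lambda_1$ and $t_0=12(\lambda_2-\lambda_3)$. The vertices of $\Delta$ become $(-8,0)$ and $(4,\pm12)$. Let
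$$h=\max\{H_0,\ \min(s_0+1,|t_0|-1)\}.$$
If the formula is true, the path for $l=0$ extends by segments to $(-8,0)$ and $(4,0)$ within $\{h<0\}$. If it is false, the path extends to $(4,12)$ and $(4,-12)$ within $\{h>0\}$. In both cases it meets all three sides. By Lemmas 3 and 1, $c_2(h)<0$ in the first case and $c_2(h)>0$ in the second. Step 1 completes the reduction for $k=3$.

*Step 3: general $k$.* For a kernel $\varphi$ with three components, form $\varphi^+$ by appending $j-2$ components equal to $-1$ and $k-j-1$ components equal to $1$. If $\varphi$ is regular, so is $\varphi^+$, since a joint solution at $0$ puts no weight on the new components. As in the proof of Theorem 4(ii), the classes
$$\{\varphi:0\in P(\varphi^+)\},\qquad\{\varphi:0\notin P((\varphi^T)^+)\}$$
satisfy (a)–(c) of Lemma 5, for three objectives and threshold $2$. Hence $0\in P(\varphi^+)$ if $c_2(V_\varphi)<0$, and $0\notin P(\varphi^+)$ if $c_2(V_\varphi)>0$. The same reduction applies. □

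**Remark 3.** Suppose that, on these problems, the primal values of such a rule were those of a finite program with polynomial constraints, constructible in polynomial time. Then the existential theory of the reals would be PSPACE-hard. Unless that is so, no finite Wolfe, Mond–Weir or higher order formulation of this kind realizes a symmetric rule for $k\ge3$.

## 6. Self duality

We return to the setting of Section 3. No sign condition is imposed on $f$, since a nonnegative skew symmetric function vanishes.

**Theorem 6 (Self duality).** *Let $X=Y$, $f(x,y)=-f(y,x)$, $g(x,y)=g(y,x)$ and $0\in\Omega=-\Omega$. For odd $k$, the program (FP$_{(k+1)/2}$) is self dual. For every $k$, under (H1) and (H2), we have $\Gamma_{j'}=-\Gamma_j$, and $0$ is the only multiple of $e$ in $\Gamma_j$.*

*Proof.* The hypotheses say that $\Pi^T=\Pi$. By Remark 1, the substitution $r=-s$ turns (FD$_j$) into (FP$_{j'}$). This gives self duality when $j=j'$, and $\Gamma_{j'}=-\Gamma_j$ in general. Each $L_{\lambda,0}$ is skew symmetric, so its saddle value is zero. By (4), $0\in\Gamma_j$. Theorem 1 excludes every other multiple of $e$. □

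## 7. Conclusion

The common weight vector of multiobjective symmetric duality can be replaced by two independently chosen sets of weights that are forced to meet. Under (H1) and (H2), the primal and dual frontiers then coincide. On convex problems and within the axioms (R1)–(R5), this construction is the only possible one for at most three objectives, and a symmetric rule exists exactly when the number of objectives is odd. We have not described all rules with threshold $1<j<k$ for $k\ge4$. It would be interesting to know whether some further natural axiom leaves only those defined by a coefficient field.
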